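\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ptr}{ptr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vect}{vec}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bB}{\mathbf{B}}
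\newcommand{\bb}{\boldsymbol{\beta}}

\begin{document}
\title{Recovering weak factors below the eigenvalue threshold\\ of realized variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which weak factors of a quadratic variation (QV) can be recovered from $n$ high-frequency returns on $d$ assets when $d/n\to y\in(0,\infty)$. The spot variance is the identity plus a factor part of bounded rank and trace. The loadings may be stochastic, are independent of the idiosyncratic shocks, and have a continuous limiting Gram kernel. Realized variance has an outlying eigenvalue only if the integrated factor variance has norm above $\sqrt y$. We show that the actual detection threshold is the point where the norm of the integrated factor \emph{quarticity} equals $y$. Above it, if the limiting spot factor covariances have no nontrivial common invariant subspace, every eigenvalue of the QV and of the spot variance can be estimated consistently, however weak the factor. In general we identify the subspace of recoverable factors, and prove that the rest cannot be detected outside a boundary case. We also find the exact local minimax Frobenius error in terms of an operator fixed point. One spectral estimator attains it without knowledge of the loadings. All results are asymptotic.
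\end{abstract}

\section{Introduction}

How many factors drive a large cross-section of asset returns, and how much variance does each carry? With high-frequency data these are questions about the quadratic variation (QV) $\Sigma$ of a $d$-dimensional log-price $Y$ on $[0,1]$. They are usually answered from the eigenvalues of the realized variance (RV)
\begin{equation}
\widehat\Sigma_n=\sum_{k=1}^n(\Delta_k^nY)(\Delta_k^nY)^\top,\qquad \Delta_k^nY=Y_{k/n}-Y_{(k-1)/n}.
\end{equation}

A\"it-Sahalia and Xiu (2017), Kong (2017) and Pelger (2019) count pervasive factors in this way, and Koike (2023) counts factors whose eigenvalues grow like a power of $d$. Christensen, Nielsen and Podolskij (2021) introduce the penalized realized variance (PRV), which soft-thresholds the eigenvalues of RV. They prove that its rank counts the eigenvalues of $\Sigma$ that exceed the order of the sampling error. They also prove that its Frobenius error is minimax up to constants and a logarithm, by a lower bound for constant volatility. This leaves open whether the eigenvalues below the sampling error are really lost, and what the best possible error is when volatility moves.

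For constant volatility both answers are known. If $\Sigma$ is the identity plus a spike of size $\theta$ and $d/n\to y$, then RV has an outlying eigenvalue only when $\theta>\sqrt y$ (Baik, Ben Arous and P\'ech\'e, 2005; Paul, 2007). For $\theta<\sqrt y$ there is no consistent test (Onatski, Moreira and Hallin, 2013), and Donoho, Gavish and Johnstone (2018) give the optimal eigenvalue shrinkage. The threshold for outliers of RV stays the same under time-varying factor volatility, with $\theta$ the integrated size of the spike (Benaych-Georges and Nadakuditi, 2012).

In this paper we show that the statistical limits do not stay the same, and we find them. We take the spot variance to be $c_t=I_d+L_t$, where $L_t$ has bounded rank and trace, is independent of the idiosyncratic shocks, and converges up to rotation to a continuous path $\ell_t$. There are three main results.
\begin{enumerate}
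\item Factors can be detected if $\|\int_0^1\ell_t\otimes\ell_t\dd t\|_\infty>y$, and not if the reverse strict inequality holds. This norm can be an arbitrarily large multiple of $y$ while RV has no outlier on any fixed time window.
\item Above that threshold, suppose that the $\ell_t$ have no nontrivial common invariant subspace. Then \emph{all} eigenvalues of $\Sigma$ and of $c_t$ can be estimated consistently. More generally, the factor space splits into a part whose eigenvalues are recoverable and a part that, off the critical boundary, cannot be detected.
\item The local minimax squared Frobenius error is $\|a\|_2^2-\|Q^{1/2}aQ^{1/2}\|_2^2$, where $a$ is the limit of the target and $Q$ is the largest solution of the equation \eqref{fp} below. It is attained adaptively.
\end{enumerate}
The model is narrower than that of Christensen, Nielsen and Podolskij (2021), since the idiosyncratic variance is known and isotropic. In return, the thresholds and constants are exact.

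Our estimator weights the returns by matrices. Optimal scalar weights were found by Hong, Yang, Fessler and Balzano (2023) and Baharav, Nicol, Irizarry and Ma (2025). For a single fixed loading vector, \eqref{fp} reduces to the equation in the latter paper. Matrix weights of the form we use were proposed for multi-index regression by Defilippis et al.\ (2025), following the threshold of Troiani et al.\ (2024), which has the same algebraic form as ours. Related spectral transitions are studied by Krzakala, Mergny and Piccolo (2026), Yang, Sen and Lu (2026) and Du, Hu and Lepsveridze (2026). When $\ell$ is known, piecewise constant and finite-dimensional, our Bayesian lower bound concerns a model of the kind treated by Reeves (2020). What we add is the characterization and estimation of the recoverable eigenvalues, and weights that attain the optimal error as well as the threshold. Both hold for an unknown, random and possibly infinite-dimensional path $\ell$.

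Section \ref{s2} gives the model and the results for QV. Section \ref{s3} treats the spot variance, and Section \ref{s4} concludes. All proofs are in the appendix.

\subsection*{Notation}
We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Frobenius and spectral norms, $|\cdot|$ for the length of a vector, and $\langle A,B\rangle=\tr(A^\top B)$. The eigenvalues of a symmetric $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, padded with zeros if $A$ is positive semidefinite (psd). The psd order is $\preceq$. The same notation is used for operators on a real Hilbert space. Integrals without limits are over $t\in[0,1]$. The function $\phi(x)=x/(1+x)$ is applied to psd operators through their spectrum.

\section{Theoretical framework}\label{s2}

Let $r$ be fixed and $d/n\to y\in(0,\infty)$. For each $n$ the log-price satisfies
\begin{equation}
\mathrm dY_t=\mu_t\dd t+B_t\dd F_t+\mathrm dW_t,
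\end{equation}
where $F$ and $W$ are standard Brownian motions of dimensions $r$ and $d$. The $d\times r$ matrix $B_t$ contains both the loadings and the factor volatilities. With $L_t=B_tB_t^\top$, the spot variance is $c_t=I_d+L_t$ and the QV is $\Sigma=\int c_t\dd t$.

\medskip\noindent\textbf{Assumption (A):}
(i) $B$ is continuous and adapted to a filtration $(\cG_t)$ for which $F$ is a Brownian motion. $W$ is independent of $\cG_1$, and $\mu$ is progressive for the filtration generated by $(\cG_t)$ and $W$.
(ii) $\|B_t\|_2^2\le\nu$ and $|\mu_t|^2\le\nu$ for a constant $\nu$.
(iii) There is a $\cG_1$-measurable continuous path $\beta_t$ of linear maps from $\R^r$ to a separable Hilbert space, not depending on $n$, such that
\begin{equation}\label{gram}
\sup_{s,t}\|B_s^\top B_t-\beta_s^\top\beta_t\|_\infty\to0\quad\text{in probability.}
\end{equation}

We call such a sequence a \emph{model with limit $\beta$}. The assumption permits any leverage between $B$ and $F$. It covers constant loadings $B_t=\Lambda\sigma_t$, with $\Lambda^\top\Lambda$ convergent and $\sigma$ a bounded continuous stochastic volatility. It also covers loadings whose rows are $d^{-1/2}$ times independent copies of a bounded continuous process. In that case $\Sigma-I_d$ may have full rank although $L_t$ has rank at most $r$.

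Let $\HH$ be the closed span of the ranges of the $\beta_t$. Put $\ell_t=\beta_t\beta_t^\top$ and $\bar\ell=\int\ell_t\dd t$, and note that $\bar\ell$ is injective on $\HH$. For a continuous path $T$ of psd Hilbert--Schmidt operators, define
\begin{equation}
\rho(T)=\Bigl\|\int T_t\otimes T_t\dd t\Bigr\|_\infty=\sup_{\|M\|_2=1}\int\tr(T_tMT_tM^\top)\dd t .
\end{equation}
Thus $\rho(\ell)$ is the norm of the integrated quarticity of the factor part. Our results are expressed through the following equation for a psd operator $Q$ on $\HH$:
\begin{equation}\label{fp}
Q=\Phi(Q):=\phi(\Gamma(Q)),\qquad \Gamma(Q)=\frac1y\int\beta_t\,\phi(\beta_t^\top Q\beta_t)\,\beta_t^\top\dd t .
\end{equation}
A closed subspace of $\HH$ is \emph{invariant} if every $\ell_t$ maps it into itself. The path $\ell$ is \emph{irreducible} if only $\{0\}$ and $\HH$ are invariant.

\begin{proposition}\label{pQ}
\begin{enumerate}
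\item[(a)] The iterates $\Phi^j(I)$ decrease to the largest solution $Q$ of \eqref{fp}. It has finite trace and $\|Q\|_\infty<1$.
\item[(b)] $Q\ne0$ if and only if $\rho(\ell)>y$.
\item[(c)] The kernel of $Q$ is the largest invariant subspace $S$ with $\rho(\ell|_S)\le y$.
\end{enumerate}
\end{proposition}

From now on $Q$ is this largest solution, and $\Pi$ is the projection onto $(\ker Q)^\perp$. We call the range of $\Pi$ the \emph{visible subspace}. For psd $a$ we set
\begin{equation}
R(a)=\|a\|_2^2-\|Q^{1/2}aQ^{1/2}\|_2^2 .
\end{equation}

\subsection{Upper bounds for the screened realized variance}

The estimator selects a few portfolios from most of the sample and measures their covariance on the rest. Sample splitting of this kind was used for covariance estimation by Lam (2016). Put $X_k=\sqrt n\,\Delta_k^nY$, $t_k=(k-1)/n$ and $g=\lceil\log n\rceil$. Let $\cJ$ be the set of multiples of $g$ in $\{1,\dots,n\}$, and let $\cI$ be its complement.

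For a path $T$ of psd $m\times m$ matrices, the \emph{matrix-weighted realized variance} is the symmetric operator on $\R^{d\times m}$ given by
\begin{equation}\label{HT}
H(T)V=\frac1n\sum_{k\in\cI}X_kX_k^\top V\phi(T_{t_k})-V\Bigl(\frac dnI_m+\int T_t\dd t\Bigr).
\end{equation}
Its eigenvectors are $d\times m$ matrices, that is, lists of $m$ portfolios.

Fix once and for all an enumeration $T^{(1)},T^{(2)},\dots$ of the paths $C_tC_t^\top$, where $C$ is a square matrix of polynomials with rational coefficients, such that $T^{(i)}$ has size $m_i\le i$. We call this list the dictionary. For each $i\le g$, take $m_i^2$ leading eigenvectors of $H(T^{(i)})$. Let $P$ be the projection onto the span of all their columns, so that $\rank P\le g^4$. With $\Xi_k=X_kX_k^\top-I_d$, the \emph{screened realized variance} is
\begin{equation}\label{Lhat}
\widetilde\Sigma_n=I_d+\widehat L,\qquad \widehat L=\frac1{|\cJ|}\sum_{k\in\cJ}P\,\Xi_kP .
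\end{equation}

The key fact is that $P$ captures at least the share $Q$ of the loadings, in all directions at once.

\begin{proposition}\label{pP}
Suppose that Assumption (A) holds. Fix times $u_1,\dots,u_p$, and put $\bB=(B_{u_1},\dots,B_{u_p})$ and $\bb=(\beta_{u_1},\dots,\beta_{u_p})$. Then
\[
\bB^\top P\bB\succeq\bb^\top Q\bb-o_P(1)I .
\]
\end{proposition}

\begin{theorem}\label{tU}
Under Assumption (A), $\|\widetilde\Sigma_n-\Sigma\|_2^2\le R(\bar\ell)+o_P(1)$.
\end{theorem}

\subsection{Minimax optimality}

The constant in Theorem \ref{tU} cannot be lowered at any deterministic $\beta$, even by an estimator that knows $\beta$.

\begin{theorem}\label{tL}
Let $\beta$ be a deterministic continuous path, and let $\check\Sigma_n$ be any estimators based on $X_1,\dots,X_n$. There is a model with limit $\beta$, with deterministic $B$ and $\mu=0$, in which
\[
\|\check\Sigma_n-\Sigma\|_2^2\ge R(\bar\ell)-o_P(1).
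\]
\end{theorem}

In this sense $R(\bar\ell)$ is the exact local minimax error. For one constant spike $\theta>\sqrt y$, equation \eqref{fp} gives $Q=(1-y/\theta^2)/(1+y/\theta)$. Then $R=\theta^2(1-Q^2)$ is the error of optimal shrinkage in Donoho, Gavish and Johnstone (2018).

\subsection{Eigenvalues and rank}

The eigenvalues of $\widehat L$ are too small, because $P$ captures only part of each loading. We remove this bias with an estimate of the square of the target, built from distinct returns as in Kong and Valiant (2017). Put $\eta=1/g$ and
\begin{equation}\label{lamhat}
\widehat L^{(2)}=\frac1{|\cJ|^2}\sum_{k\ne l\in\cJ}P\,\Xi_k\Xi_lP,\qquad
\widehat\lambda_j=\lambda_j\bigl((\widehat L+\eta I)^{-1/2}\widehat L^{(2)}(\widehat L+\eta I)^{-1/2}\bigr).
\end{equation}
Set $\widehat\lambda_j=0$ if $\widehat L+\eta I$ is not positive definite. The estimated number of factors is $\widehat r=\#\{j:\widehat\lambda_j>\eta\}$.

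\begin{theorem}\label{tE}
Suppose that Assumption (A) holds.
\begin{enumerate}
\item[(a)] For each $j$, $\ \lambda_j(\bar\ell\,\Pi)-o_P(1)\le\widehat\lambda_j\le\lambda_j(\bar\ell)+o_P(1)$.
\item[(b)] If $\Pi=I$ almost surely, then $\max_{j\le d}|1+\widehat\lambda_j-\lambda_j(\Sigma)|\to0$ in probability.
\item[(c)] If in addition $\rank(\Sigma-I_d)\le\dim\HH<\infty$ almost surely, then $\widehat r=\rank(\Sigma-I_d)$ with probability tending to one.
\end{enumerate}
\end{theorem}

The extra condition in (c) holds for constant loadings if $\sigma_t$ and the limit of $\Lambda^\top\Lambda$ are invertible. Conversely, factors outside the visible subspace cannot be detected. By Proposition \ref{pQ}(c), the hypothesis of the next result excludes only a case of equality.

\begin{theorem}\label{tI}
Let $\beta$ be deterministic with $\rho(\ell|_{\ker Q})<y$. Consider tests whose rejection probability tends to zero in every model with limit $\Pi\beta$. Then their rejection probability also tends to zero in some model with limit $\beta$. If $\Pi=0$, it suffices that the rejection probability tend to zero when $Y=W$.
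\end{theorem}

If $\Pi\ne I$, then $\bar\ell$ and $\bar\ell\,\Pi$ have different eigenvalues. In the setting of Theorem \ref{tI}, no estimator of the eigenvalues of $\Sigma$ is then consistent in all models with these two limits. Combining the two theorems with Proposition \ref{pQ} gives the following.

\begin{corollary}\label{cor}
Suppose that Assumption (A) holds.
\begin{enumerate}
\item[(a)] The test that rejects $B\equiv0$ when $\widehat r\ge1$ has size tending to zero, and power tending to one if $\rho(\ell)>y$ almost surely. If $\beta$ is deterministic and $\rho(\ell)<y$, every test with vanishing size has vanishing power in some model with limit $\beta$.
\item[(b)] If almost surely $\ell$ is irreducible and $\rho(\ell)>y$, then all eigenvalues of $\Sigma$ are estimated consistently.
\end{enumerate}
\end{corollary}

\begin{example}[One QV, two answers]
Take two constant orthonormal loading vectors and the factor covariance
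\[
\ell_t=\begin{pmatrix}a&\sqrt{ab}\,\varrho_t\\ \sqrt{ab}\,\varrho_t&b\end{pmatrix},\qquad a>\sqrt y>b>0,
\]
where $\varrho$ is a continuous deterministic correlation with $\int\varrho_t\dd t=0$. The QV does not depend on $\varrho$, and RV has one outlier. If $\varrho\equiv0$, the second factor cannot be detected. For every other $\varrho$ the path is irreducible, since an invariant line would be an eigenspace of $\bar\ell$ and hence a coordinate axis. Also $\rho(\ell)\ge a^2>y$. So $\widehat r\to2$ and $\widehat\lambda_2\to b$ in probability, however small $b$ is.
\end{example}

\begin{example}[A factor that no window shows]
Let $r=1$ and $m\ge3$, and take
\[
\beta_t=y^{1/4}\bigl(\cos(2\pi4^jt),\ \sin(2\pi4^jt)\bigr)_{j\le m}\in\R^{2m}.
\]
Then $|\beta_t|^2=m\sqrt y$ and $\bar\ell=(\sqrt y/2)I$. A signed sum of four of the frequencies vanishes only if they cancel in pairs. Hence $\int(v^\top\beta_t)^4\dd t\le3(v^\top\bar\ell v)^2=3y/4$ for unit vectors $v$. By the Cauchy--Schwarz inequality, $\|\int_a^b\ell_t\dd t\|_\infty^2<y(b-a)$ for every window $[a,b]$. The largest eigenvalue of RV on any fixed window therefore has the same limit as under pure noise (Benaych-Georges and Nadakuditi, 2012).

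On the other hand, $\Phi$ maps multiples of $I$ to multiples of $I$, and a direct calculation gives
\[
\rho(\ell)=\frac{my}2,\qquad Q=qI,\qquad q=\frac{1-2/m}{1+2\sqrt y}.
\]
The squared error of $\widetilde\Sigma_n$, relative to $\|\bar\ell\|_2^2$, is asymptotically at most $1-q^2$. This is close to zero for large $m$ and small $y$.
\end{example}

\subsection{Selection of tuning parameters}

Neither $g$, $\eta$ nor the dictionary depends on $r$, $\nu$ or $\beta$. No choice among the weights has to be made, because adding portfolios only increases $\bB^\top P\bB$. Screening takes $g$ eigendecompositions of size at most $gd$. The proof uses only a dictionary element close to the ideal weight \eqref{ideal}. The general dictionary may reach such an element late, and we claim no rate of convergence.

\section{Estimation of the local variance}\label{s3}

Fix $t\in[0,1]$. A shrinking window around $t$ contains only $o(d)$ returns, which is too few for RV to show a factor of bounded size. The portfolios, however, can be learned from the whole path. We keep $P$ and replace $\cJ$ in \eqref{Lhat} and \eqref{lamhat} by $\{k\in\cJ:|t_k-t|\le n^{-1/4}\}$. Call the resulting estimators $\tilde c_t$, $\widehat\lambda_j(t)$ and $\widehat r(t)$.

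\begin{theorem}\label{tS}
Suppose that Assumption (A) holds.
\begin{enumerate}
\item[(a)] $\|\tilde c_t-c_t\|_2^2\le R(\ell_t)+o_P(1)$.
\item[(b)] Theorem \ref{tL} holds with $c_t$ and $R(\ell_t)$ in place of $\Sigma$ and $R(\bar\ell)$.
\item[(c)] If $\Pi=I$ almost surely, then $\max_{j\le d}|1+\widehat\lambda_j(t)-\lambda_j(c_t)|\to0$ in probability.
\item[(d)] Suppose in addition that $\beta_t$ has rank $r$ almost surely, and that $\E\|B_s-B_u\|_2^2\le C|s-u|^\alpha$ for constants $C,\alpha>0$. Then $\widehat r(t)=r$ with probability tending to one.
\end{enumerate}
\end{theorem}

Part (d) identifies the number of common Brownian motions even when $\Sigma-I_d$ has full rank.

\section{Conclusion}\label{s4}

For weak factors in isotropic idiosyncratic noise, the size of an eigenvalue of the QV does not decide whether it can be estimated. The factor space splits into invariant blocks, and each irreducible block is recovered or lost as a whole, according to its integrated quarticity. One fixed point describes this split and gives the exact optimal error. We have not settled testing at the critical boundary, or treated an unknown idiosyncratic covariance, and we have not studied the estimator in finite samples.

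\appendix
\section{Appendix of proofs}

We use that $\phi$ is operator monotone and that $A/(1+\|A\|_\infty)\preceq\phi(A)\preceq A$ for psd $A$. For a path $T$, write $\cT M=\int T_tMT_t\dd t$, and write $\cL$ for this map when $T=\ell$. On Hilbert--Schmidt operators, $\cT$ is compact, self-adjoint and psd, with norm $\rho(T)$. Moreover,
\begin{equation}\label{perron}
\cT E=\rho(T)E\quad\text{for some psd }E\ne0 .
\end{equation}
Indeed, the polar decomposition and H\"older's inequality give
\[
\|T_t^{1/2}MT_t^{1/2}\|_2^2\le\|T_t^{1/2}(MM^\top)^{1/2}T_t^{1/2}\|_2\,\|T_t^{1/2}(M^\top M)^{1/2}T_t^{1/2}\|_2,
\]
so the supremum defining $\rho(T)$ is attained at a psd $M$. Finally, $N_t=\beta_t(I+\beta_t^\top Q\beta_t)^{-1}\beta_t^\top$ satisfies, for any psd $Q$,
\begin{equation}\label{Nid}
N_t(I+Q\ell_t)=\ell_t,\qquad y\,\Gamma(Q)=\int\ell_tQN_t\dd t .
\end{equation}
In particular, $\Gamma$ depends on $\beta$ only through $\ell$.

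\begin{proof}[Proof of Proposition \ref{pQ}]
(a) The map $\Phi$ is monotone and norm continuous. The operator $\Phi(I)$ has finite trace and norm below one. So the iterates decrease and converge in trace norm to a solution $Q$. If $Q'$ is psd and $Q'\preceq\Phi(Q')$, then $Q'\preceq I$, and iteration gives $Q'\preceq Q$.

(b) We have $Q+Q^2(I-Q)^{-1}=\Gamma(Q)\preceq y^{-1}\cL Q$. Taking the inner product with $Q$ shows that $Q=0$ if $\rho(\ell)\le y$. If $\rho(\ell)>y$, take $E$ as in \eqref{perron}. For small $\varepsilon>0$,
\[
\Phi(\varepsilon E)\succeq\frac{\rho(\ell)}{y(1+C\varepsilon)}\,\varepsilon E\succeq\varepsilon E,
\]
and hence $Q\succeq\varepsilon E$.

(c) If $Qx=0$, then $\Gamma(Q)x=0$. This forces $\beta_t^\top Q\beta_t\beta_t^\top x=0$, and so $Q\ell_tx=0$, for all $t$. Thus $\ker Q$ is invariant. If $S$ is any invariant subspace, \eqref{Nid} shows that the iterates $\Phi^j(I)$ are block diagonal for $S\oplus S^\perp$. Their first blocks are the iterates for $\ell|_S$. By (b), $S\subseteq\ker Q$ if and only if $\rho(\ell|_S)\le y$.
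\end{proof}

\subsection*{The matrix-weighted realized variance}

The next statement is Theorem 2.10 of Bandeira, Boedihardjo and van Handel (2023), combined with the upper bound of Lehner (1999) for the spectrum of the corresponding free operator.

\begin{lemma}\label{lB}
Let $X=C_0+\sum_{i\ge1}\gamma_iC_i$, with symmetric $N\times N$ matrices $C_i$ and independent standard normal $\gamma_i$. Let $\sigma^2=\|\sum_{i\ge1}C_i^2\|_\infty$ and $v^2=\|\Cov(\vect X)\|_\infty$. For positive definite $Z$ and $x>0$, with probability at least $1-e^{-x^2}$,
\[
\lambda_1(X)\le\lambda_1\Bigl(Z^{-1}+C_0+\sum_{i\ge1}C_iZC_i\Bigr)+C\bigl(\sqrt{v\sigma}\,(\log N)^{3/4}+vx\bigr),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}\label{lR}
Fix $m$, a matrix $M\in\R^{m\times m}$, and continuous paths $T$ and $\ell$ of psd $m\times m$ matrices with $\rho(T)<y$. For $k\in\cI$ let $x_k=(\xi_k,z_k)\in\R^m\times\R^{d-m}$, where the $z_k$ are i.i.d.\ standard normal and independent of $(\xi_k)$. Suppose that $\max_k|\xi_k|^2=o_P(\sqrt n)$, and that
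\[
\frac1n\sum_{k\in\cI,\,t_k\le t}\xi_k\xi_k^\top\to\int_0^t(I+\ell_u)\dd u
\]
uniformly in $t$, in probability. Put $A_t=\phi(T_t)$, $D=yI+\int T_t\dd t$ and $H'V=n^{-1}\sum_{k\in\cI}x_kx_k^\top VA_{t_k}-VD$.
\begin{enumerate}
\item[(a)] With probability tending to one, $H'$ has at most $m^2$ eigenvalues above $-\kappa$. Here $\kappa>0$ depends only on $y$, an upper bound for $\sup_t\|T_t\|_2$, and a lower bound for $y-\rho(T)$.
\item[(b)] There is a random $V\in\R^{d\times m}$, with upper block $M$ and lower block $V_\perp$, such that in probability
\[
\|H'V\|_2\to\Bigl\|\int\ell_tMT_t\dd t-yM\Bigr\|_2,\qquad
V_\perp^\top V_\perp\to(y-\cT)^{-1}\int T_tM^\top(I+\ell_t)MT_t\dd t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A_k$ and $T_k$ for the values at $t_k$. Put $\zeta_k=n^{-1/2}I_m\otimes z_k$ and
\[
\cK=D\otimes I_{d-m}-\sum_{k\in\cI}\zeta_kA_k\zeta_k^\top .
\]
The compression of $H'$ to the matrices with zero upper block is $-\cK$. This subspace has codimension $m^2$, so (a) follows from $\cK\succeq\kappa I$.

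\emph{Step 1: the spectral gap.} Let $\mathcal Z$ have the block columns $\zeta_kA_k^{1/2}$, and put
\[
X=\begin{pmatrix}-D\otimes I&\mathcal Z\\ \mathcal Z^\top&-I\end{pmatrix}.
\]
If $X\preceq-\kappa I$, then testing on vectors $(w,\mathcal Z^\top w)$ gives $\cK\succeq\kappa I$. The coefficient matrices of $X$ have disjoint supports, so $v^2\le2m/n$, while $\sigma=O(1)$. Define
\begin{equation}\label{Gcirc}
G^\circ=(y-\cT)^{-1}I=\frac1y\Bigl(I+(y-\cT)^{-1}\int T_t^2\dd t\Bigr),\qquad
\|G^\circ\|_\infty\le\frac1y\Bigl(1+\frac{\sup_t\|T_t\|_2^2}{y-\rho(T)}\Bigr).
\end{equation}
For small $\varepsilon>0$ put $G=I+\varepsilon G^\circ$. Apply Lemma \ref{lB} with the block diagonal $Z$ whose blocks are $y^{-1}G\otimes I$ and $Z_k=((1-\varepsilon^2)I-A_k^{1/2}GA_k^{1/2})^{-1}$. The matrix $Z^{-1}+C_0+\sum C_iZC_i$ is block diagonal, and its lower blocks are $-\varepsilon^2I+o(1)$. Since $(I-A_k)^{-1}=I+T_k$, we have $A_k^{1/2}Z_kA_k^{1/2}=T_k+\varepsilon T_kG^\circ T_k+O(\varepsilon^2)$. The upper block is therefore the Kronecker product with $I$ of
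\[
yG^{-1}-D+\frac1n\sum_kA_k^{1/2}Z_kA_k^{1/2}=-\varepsilon(y-\cT)G^\circ+O(\varepsilon^2)+o(1)=-\varepsilon I+O(\varepsilon^2)+o(1).
\]
The $O(\varepsilon^2)$ terms are in spectral norm and depend only on the quantities listed in (a). So (a) holds with $\kappa=\varepsilon^2/2$ for small $\varepsilon$. From now on we work on the event $\cK\succeq\kappa I$.

\emph{Step 2: the resolvent.} For $s\ge0$ let $\cR=(\cK+s)^{-1}$ and $\cR_k=(\cK+\zeta_kA_k\zeta_k^\top+s)^{-1}$. Both have norm at most $1/\kappa$, and $\cR_k$ does not depend on $z_k$. Let $\ptr=n^{-1}(\mathrm{id}\otimes\tr)$, and put
\[
G_n(s)=\ptr\cR,\qquad G_{(k)}=\zeta_k^\top\cR_k\zeta_k,\qquad\Theta_k=\zeta_k^\top\cR\zeta_k .
\]
The difference $\cR-\cR_k$ has rank at most $m$. The Hanson--Wright inequality and a union bound thus give $\max_k\|G_{(k)}-G_n(s)\|_\infty\to0$ in probability. The resolvent identity gives
\begin{equation}\label{loo}
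\cR\zeta_k=\cR_k\zeta_k(I+A_k\Theta_k),\qquad (I-A_kG_{(k)})(I+A_k\Theta_k)=I .
\end{equation}
The $\Theta_k$ are psd and, with probability tending to one, uniformly bounded. Hence $A_k^{1/2}G_{(k)}A_k^{1/2}\preceq(1-c)I$ for some $c>0$ not depending on $k$ or $s$. Applying $\ptr$ to $\cR(\cK+s)=I$ yields
\[
G_n(s)(D+s)-\frac1n\sum_k\Theta_kA_k=\frac{d-m}nI,\qquad \Theta_k=G_{(k)}(I-A_kG_{(k)})^{-1}.
\]
Pass to a subsequence along which these approximations hold almost surely for all rational $s$. The functions $G_n(\cdot)$ are uniformly Lipschitz. Each limit point $G(\cdot)$ is continuous, positive definite, tends to zero at infinity, and solves
\begin{equation}\label{mde}
yG(s)^{-1}+\int T_t[G(s)]\dd t=D+sI,\qquad T_t[G]:=A_t^{1/2}(I-A_t^{1/2}GA_t^{1/2})^{-1}A_t^{1/2}.
\end{equation}
Note that $T_t[G]$ increases with $G$ and that $T_t[I]=T_t$.

Suppose that $\lambda_1(G(s))=1$ for some $s>0$, with unit eigenvector $w$. Testing \eqref{mde} on $w$ gives $w^\top Dw+s\le w^\top Dw$, which is impossible. By continuity, $E=I-G(0)$ is psd. Now
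\[
T_t[G(0)]=T_t^{1/2}(I+T_t^{1/2}ET_t^{1/2})^{-1}T_t^{1/2}\succeq T_t-T_tET_t,
\]
so \eqref{mde} gives $yE\preceq y(G(0)^{-1}-I)\preceq\cT E$. Taking the inner product with $E$ and using $\rho(T)<y$, we get $E=0$. Thus $G_n(0)\to I$ in probability. Set $s=0$ from now on. Then $\Theta_k$ and $I+A_k\Theta_k$ both equal $I+T_k+o_P(1)$, uniformly in $k$.

For a symmetric $m\times m$ matrix $J$, put $\cR^J=\cR(J\otimes I)\cR$ and $G^J=\ptr\cR^J$. By \eqref{loo} and the same concentration argument, uniformly in $k$,
\begin{equation}\label{second}
\zeta_k^\top\cR^J\zeta_k=(I+T_k)G^J(I+T_k)+o_P(1).
\end{equation}
Applying $\ptr$ to $\cR^J\cK=\cR(J\otimes I)$ gives $G^JD-\int(I+T_t)G^JT_t\dd t=J+o_P(1)$. That is, $G^J\to(y-\cT)^{-1}J$.

\emph{Step 3: the trial matrix.} Put $a_k=A_kM^\top\xi_k$ and $\vect V_\perp=n^{-1/2}\cR\sum_k\zeta_ka_k$. This makes the lower block of $H'V$ vanish. The upper block is
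\begin{equation}\label{upper}
\frac1n\sum_k\xi_k\Bigl(M^\top\xi_k+\sum_l\zeta_k^\top\cR\zeta_la_l\Bigr)^\top A_k-MD,
\end{equation}
and $\langle J,V_\perp^\top V_\perp\rangle=n^{-1}\sum_{k,l}a_k^\top\zeta_k^\top\cR^J\zeta_la_l$.

In both expressions the terms with $k\ne l$ are negligible. To see this, multiply the $z_k$ by independent random signs, which changes neither their law nor $\cR$. The block matrices $(\zeta_k^\top\cR\zeta_l)_{k,l}$ and $(\zeta_k^\top\cR^J\zeta_l)_{k,l}$ have spectral norm $O_P(1)$, and so squared Frobenius norm $O_P(n)$. The second moment of the off-diagonal sums over the signs is therefore $O_P(n^{-1}\max_k|\xi_k|^4)=o_P(1)$.

By Step 2 and $(I+T_k)A_k=T_k$, the remaining terms of \eqref{upper} converge to
\[
\int(I+\ell_t)MT_t\dd t-MD=\int\ell_tMT_t\dd t-yM.
\]
By \eqref{second}, $\langle J,V_\perp^\top V_\perp\rangle\to\langle(y-\cT)^{-1}J,\int T_tM^\top(I+\ell_t)MT_t\dd t\rangle$. Since $\cT$ is self-adjoint, (b) follows.
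\end{proof}

\subsection*{Upper bounds}

We treat QV and spot variance together. Let $(L_*,\ell_*)$ be either $(\Sigma-I_d,\bar\ell)$ or $(L_t,\ell_t)$, and let $\cJ$ be the matching set of held-out indices. In both cases $|\cJ|\ge cn^{3/4}/g$.

\emph{Reduction to a deterministic signal.} By Girsanov's theorem, given $\cG_1$, the law of $Y$ has a density with respect to its law for $\mu=0$ whose second moment is at most $e^\nu$. Events of vanishing probability for $\mu=0$ thus have vanishing probability in general, and we may take $\mu=0$. Then $X_k=s_k+w_k$, where $s_k=\sqrt n\int_{t_k}^{t_{k+1}}B_t\dd F_t$ and the $w_k$ are i.i.d.\ standard normal and independent of $\cG_1$.

By the Burkholder--Davis--Gundy inequality, all moments of $|s_k|$ are bounded uniformly in $k$ and $n$. The matrices $s_ks_k^\top-n\int_{t_k}^{t_{k+1}}L_t\dd t$ are martingale differences. By \eqref{gram}, $\|B_s-B_t\|_2^2\to\|\beta_s-\beta_t\|_2^2$ uniformly. With $S=|\cJ|^{-1}\sum_{k\in\cJ}s_ks_k^\top$, Doob's and Markov's inequalities now show that
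\begin{equation}\label{facts}
\begin{gathered}
\sup_t\Bigl\|\frac1n\sum_{k\in\cI,\,t_k\le t}s_ks_k^\top-\int_0^tL_u\dd u\Bigr\|_2,\qquad
\frac1n\sum_{k\in\cI}|s_k|^2-\int\tr L_t\dd t,\\
\|S-L_*\|_2,\qquad n^{-1/100}\max_k|s_k|^2
\end{gathered}
\end{equation}
all tend to zero in probability. Every subsequence has a further one along which \eqref{gram} and these limits hold almost surely. It suffices to argue along it, conditionally on $\cG_1$. We may therefore regard $B$, $\beta$ and the $s_k$ as deterministic.

\begin{proof}[Proof of Proposition \ref{pP}]
Assume $Q\ne0$, as otherwise there is nothing to prove.

\emph{Step 1: the ideal weight.} Write $\Gamma=\Gamma(Q)=Q(I-Q)^{-1}$, and define
\begin{equation}\label{ideal}
T_t=\Pi(I-Q)^{1/2}N_t(I-Q)^{1/2},\qquad M=Q(I-Q)^{-1/2}.
\end{equation}
The projection $\Pi$ commutes with $Q$, $\ell_t$ and $N_t$, so $T_t$ is psd. Also $M^2=\Gamma-Q$. By \eqref{Nid},
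\begin{align}
\int\ell_tMT_t\dd t&=y\,\Gamma(I-Q)^{1/2}=yM,\label{i1}\\
\int T_t(\Gamma+M\ell_tM)T_t\dd t&=(I-Q)^{1/2}\int N_t(I+Q\ell_t)QN_t\dd t\,(I-Q)^{1/2}=yQ.\label{i2}
\end{align}
Take $E$ as in \eqref{perron}. It is supported on the visible subspace, where $M$ is injective. So \eqref{i2} gives
\[
\rho(T)\langle E,\Gamma\rangle=\langle E,\cT\Gamma\rangle\le y\langle E,Q\rangle<y\langle E,\Gamma\rangle .
\]
Thus $\rho(T)<y$, and \eqref{i2} can be rewritten as
\begin{equation}\label{i3}
(y-\cT)^{-1}\int T_tM(I+\ell_t)MT_t\dd t=Q .
\end{equation}

\emph{Step 2: finite-dimensional approximation.} Apply the Gram--Schmidt procedure to the columns of $\beta_t$, for rational $t$, to obtain a basis of $\HH$. Let $\pi_m$ project onto the span of its first $m$ elements, which we identify with $\R^m$. These elements are finite combinations of columns of $\beta$. Take the same combinations of columns of $B$ and orthonormalize them. By \eqref{gram}, this gives a $d\times m$ matrix $U$ with orthonormal columns such that, uniformly in $t$,
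\[
U^\top B_t\to\pi_m\beta_t,\qquad\|(I-UU^\top)B_t\|_2\to\|(I-\pi_m)\beta_t\|_2 .
\]
Take $m$ large, with $m=\dim\HH$ if this is finite. By the Weierstrass theorem there is a dictionary element $\widetilde T$ of size $m$ for which $\sup_t\|\widetilde T_t-T_t\|_2$ is small. It is used in $P$ for all large $n$. Below, $\delta$ denotes numbers that can be made arbitrarily small by the choice of $m$ and $\widetilde T$, and all bounds hold with probability tending to one.

Let $x_k=UU^\top s_k+w_k$, in coordinates whose first $m$ axes are the columns of $U$. By \eqref{facts}, Lemma \ref{lR} applies with $\widetilde T$, $\pi_m\ell\pi_m$ and $\pi_mM\pi_m$. The constant $\kappa$ stays bounded away from zero as the approximation improves. By \eqref{i1} and \eqref{i3}, the matrix $V$ of the lemma satisfies
\[
\|H'V\|_2\le\delta,\qquad\|V^\top V-\Gamma\|_2\le\delta,\qquad\|\bB^\top V-\bb^\top M\|_2\le\delta .
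\]
Moreover, $\|V\|_2$ is bounded uniformly in $m$, by the bound \eqref{Gcirc} for $\widetilde T$.

\emph{Step 3: return to the data.} The data matrices $(X_k)_{k\in\cI}$ and $(x_k)_{k\in\cI}$ have spectral norm at most $C\sqrt n$, with $C$ not depending on $m$. By \eqref{facts}, their difference has Frobenius norm at most $\delta\sqrt n$. Since $\|\phi(\widetilde T_t)\|_\infty\le1$, it follows that $\|H(\widetilde T)-H'\|_\infty\le\delta$.

So $\|H(\widetilde T)V\|_2\le\delta$, and all eigenvalues of $H(\widetilde T)$ after the first $m^2$ are at most $-\kappa/2$. The component of $V$ orthogonal to the $m^2$ leading eigenvectors therefore has norm at most $2\delta/\kappa$. The columns of those eigenvectors lie in the range of $P$, and hence $\|(I-P)V\|_2\le2\delta/\kappa$.

Put $K=PV\pi_m(I-Q)^{1/2}\bb$. Expanding $(P\bB-K)^\top(P\bB-K)\succeq0$ gives
\[
\bB^\top P\bB\succeq\bB^\top K+K^\top\bB-K^\top K .
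\]
Since $M(I-Q)^{1/2}=(I-Q)^{1/2}\Gamma(I-Q)^{1/2}=Q$, both $\bB^\top K$ and $K^\top K$ are within $\delta$ of $\bb^\top Q\bb$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorems \ref{tU}, \ref{tE} and \ref{tS}(a), (c), (d)]
\emph{Step 1: the held-out statistics.} The $w_k$ with $k\in\cJ$ are independent of $P$. Write $\Xi_k=s_ks_k^\top+E_k$ and $b=1+\max_k|s_k|^2$. The $E_k$ are independent and centered. For unit vectors $u,v$ and $k\ne l$,
\[
\E(u^\top E_kv)^2\le4b,\qquad\E(u^\top E_kE_lv)^2\le16b^2d .
\]
The terms $u^\top E_kE_lv$ for distinct unordered pairs are uncorrelated. Take an orthonormal basis of the range of $P$. In it, each entry of $\widehat L-PSP$ and of $\widehat L^{(2)}-PS^2P$ has conditional second moment at most $Cb^4(|\cJ|^{-1}+d|\cJ|^{-2})$. There are at most $g^8$ entries, so
\begin{equation}\label{hold}
\|\widehat L-PSP\|_2+\|\widehat L^{(2)}-PS^2P\|_2=O_P(n^{-1/5}).
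\end{equation}

\emph{Step 2: the Frobenius error.} For the spot variance let $\bB=B_t$ and $\bb=\beta_t$. For QV let $\bB=p^{-1/2}(B_{1/p},\dots,B_{p/p})$, and define $\bb$ likewise. Then $\limsup_n\|\bB\bB^\top-L_*\|_2$ and $\|\bb\bb^\top-\ell_*\|_2$ tend to zero as $p\to\infty$. Since $\bB^\top\bB\to\bb^\top\bb$, the eigenvalues and the Frobenius norm of $L_*$ converge to those of $\ell_*$. By \eqref{facts} and \eqref{hold},
\[
\|\widehat L-L_*\|_2^2=\|L_*\|_2^2-\|PL_*P\|_2^2+o_P(1).
\]
Proposition \ref{pP} gives
\[
\|P\bB\bB^\top P\|_2=\|\bB^\top P\bB\|_2\ge\|Q^{1/2}\bb\bb^\top Q^{1/2}\|_2-o_P(1).
\]
Letting $p\to\infty$ proves Theorems \ref{tU} and \ref{tS}(a).

\emph{Step 3: the eigenvalues.} For psd $A=CC^\top$, put
\[
\Psi_\eta(A)=AP(PAP+\eta I)^{-1}PA=C\,\phi(C^\top PC/\eta)\,C^\top .
\]
Then $0\preceq\Psi_\eta(A)\preceq A$, and $\Psi_\eta(A)$ decreases in $\eta$. For fixed $\eta$ it is Lipschitz in $A$ on bounded sets, uniformly in $P$ and $d$. The matrix $\Psi_\eta(S)$ has the same eigenvalues as $(PSP+\eta I)^{-1/2}PS^2P(PSP+\eta I)^{-1/2}$. So \eqref{hold} gives
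\begin{equation}\label{eig}
\max_j|\widehat\lambda_j-\lambda_j(\Psi_\eta(S))|=O_P(n^{-1/6}).
\end{equation}
In particular, $\widehat\lambda_j\le\lambda_j(S)+O_P(n^{-1/6})$, which is the upper bound in Theorem \ref{tE}(a).

For the lower bound, fix $\eta_0>0$. Then $\Psi_\eta(S)\succeq\Psi_{\eta_0}(S)$ for large $n$. By Proposition \ref{pP},
\[
\Psi_{\eta_0}(\bB\bB^\top)\succeq\bB\,\phi(\bb^\top Q\bb/\eta_0)\,\bB^\top-o_P(1)I .
\]
The eigenvalues of the first matrix on the right converge to those of
\[
\bb\,\phi(\bb^\top Q\bb/\eta_0)\,\bb^\top=aQ^{1/2}(Q^{1/2}aQ^{1/2}+\eta_0I)^{-1}Q^{1/2}a,\qquad a=\bb\bb^\top .
\]
Letting $p\to\infty$, we obtain
\[
\widehat\lambda_j\ge\lambda_j\bigl(\ell_*^{1/2}\phi(\ell_*^{1/2}Q\ell_*^{1/2}/\eta_0)\,\ell_*^{1/2}\bigr)-o_P(1).
\]
As $\eta_0\downarrow0$, the middle factor increases to the projection onto the closed range of $\ell_*^{1/2}\Pi$. Since $\Pi$ commutes with $\ell_*$, the whole operator converges in trace norm to $\ell_*\Pi$. This proves Theorem \ref{tE}(a) and its spot version. When $\Pi=I$, the convergence is uniform in $j$ by \eqref{eig} and $\lambda_j(L_*)\le\nu/j$. This gives Theorems \ref{tE}(b) and \ref{tS}(c).

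\emph{Step 4: the ranks.} Each $s_k$ is a limit of Riemann sums, and so lies in the range of $\Sigma-I_d$. In Theorem \ref{tE}(c) we thus have $\rank S\le\dim\HH$, and \eqref{eig} gives $\widehat r\le\dim\HH$ with probability tending to one. The first $\dim\HH$ eigenvalues of $\bar\ell$ are positive. Hence both $\widehat r$ and $\rank(\Sigma-I_d)$ equal $\dim\HH$ with probability tending to one.

For Theorem \ref{tS}(d), let $u$ be the left end of the window. Then
\[
\lambda_{r+1}(S)\le\frac1{|\cJ|}\sum_{k\in\cJ}|s_k-\sqrt n\,B_u\Delta_k^nF|^2 .
\]
By It\^o's isometry, the unconditional mean of the right side is $O(n^{-\alpha/4})=o(\eta)$. The claim follows from \eqref{eig} and $\lambda_r(\ell_t)>0$.
\end{proof}

\subsection*{Lower bounds}

We use the cavity method with a small amount of side information; see Lelarge and Miolane (2019) for its use in low-rank estimation. For Gaussian priors, the following lemma is all that is needed.

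\begin{lemma}\label{lC}
Fix $m$. For each $n$, let $u\in\R^m$ and $z$ be independent standard normal vectors. Let the random matrix $\Lambda$ and the data $\cD$ be jointly independent of $(u,z)$. Put $x=\Lambda u+z$, $C=\Cov(\vect\Lambda\mid\cD)$ and $\bar\Lambda=\E[\Lambda\mid x,\cD]$. If $\E\|\Lambda\|_2^2=O(1)$ and $\E\|C\|_2^2\to0$, then
\[
\Cov(u\mid x,\cD)-(I+\bar\Lambda^\top\bar\Lambda)^{-1}\to0\quad\text{in }L^1 .
\]
\end{lemma}

\begin{proof}
Put $\Lambda_0=\E[\Lambda\mid\cD]$ and $\Delta=\Lambda-\Lambda_0$. Let $\E'$ be the expectation given $(u,\cD)$, and let $\Delta'$ be a conditionally independent copy of $\Delta$. Given also $\Delta$, the vector $x-\Lambda_0u$ has density $e_\Delta(w)=\exp(w^\top\Delta u-|\Delta u|^2/2)$ with respect to the standard normal law $\gamma$. We have
\[
\int e_\Delta e_{\Delta'}\dd\gamma=e^{\langle\Delta u,\Delta'u\rangle},\qquad
\E'\langle\Delta,\Delta'\rangle^2=\|C\|_2^2,\qquad
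\E'\langle\Delta u,\Delta'u\rangle^2\le|u|^4\|C\|_2^2 .
\]
For the truncation $\Delta_K=\Delta\mathbf 1\{\|\Delta\|_2\le K\}$, these give
\[
\int(\E'e_{\Delta_K}-1)^2\dd\gamma\le e^{K^2|u|^2}|u|^2\|C\|_2,\qquad
\int\|\E'[\Delta_Ke_{\Delta_K}]\|_2^2\dd\gamma\le e^{K^2|u|^2}\|C\|_2 .
\]
Removing the truncation changes $\E'e_{\Delta_K}$ and $\E'[\Delta_Ke_{\Delta_K}]$ in $L^1(\gamma)$ by at most $2\E'\|\Delta\|_2^2/K^2$ and $\E'\|\Delta\|_2^2/K$. Hence
\[
\int|\E'e_\Delta-1|\dd\gamma\to0,\qquad\int\|\E'[\Delta e_\Delta]\|_2\dd\gamma\to0
\]
in probability, and in mean by uniform integrability.

The second integral equals $\E'\|\E[\Delta\mid x,u,\cD]\|_2$. So $\bar\Lambda-\Lambda_0\to0$ in $L^1$, by Jensen's inequality.

The first limit says that the law of $(u,x,\cD)$ is within $o(1)$ in total variation of its law when $x=\Lambda_0u+z$. In that model the posterior of $u$ is normal with covariance $(I+\Lambda_0^\top\Lambda_0)^{-1}$. The two posteriors are thus within $o_P(1)$ in total variation. Their fourth moments are tight, so their covariances differ by $o_P(1)$. The difference in the statement is bounded in $L^2$, and therefore tends to zero in $L^1$.
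\end{proof}

\begin{proof}[Proof of Theorems \ref{tL} and \ref{tS}(b)]
First let $\HH=\R^m$. Draw $B_t=U\beta_t$, where $U$ has rows $d^{-1/2}u_i^\top$ and the $u_i$ are i.i.d.\ standard normal. With $b_k=(n\int_{t_k}^{t_{k+1}}\ell_t\dd t)^{1/2}$, the data have the representation
\begin{equation}\label{bayes}
X_k=Ub_kf_k+w_k,
\end{equation}
where the $f_k\in\R^m$ are i.i.d.\ standard normal. For $s>0$, we also reveal $\sqrt s\,u_i$ and $\sqrt s\,f_k$ in independent standard normal noise, for all $i$ and $k$. This can only help the estimator. Hats denote posterior means given all these observations.

\emph{Step 1: the cavities.} We apply Lemma \ref{lC} once to each $u_i$ and once to each $f_k$.
\begin{itemize}
\item For $u_i$, the vector $x$ consists of the $i$th coordinates of the $X_k$ and the side observation of $u_i$. The matrix $\Lambda$ stacks the rows $d^{-1/2}f_k^\top b_k$ and $\sqrt sI_m$.
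\item For $f_k$, the vector $x$ consists of $X_k$ and the side observation of $f_k$. The matrix $\Lambda$ stacks $Ub_k$ and $\sqrt sI_m$.
\end{itemize}
In each case $\cD$ consists of all other observations.

Let $\theta$ collect the latent variables other than the one singled out, and let $C_s=\Cov(\theta\mid\cD)$. The standard identity $\frac{\mathrm d}{\mathrm ds}\E\tr C_s=-\E\|C_s\|_2^2$ for Gaussian observations (see El Alaoui and Montanari, 2022) gives
\[
\int_0^\infty\E\|C_s\|_2^2\dd s\le m(n+d).
\]
The random part of $\Lambda$ is $d^{-1/2}$ times a bounded linear image of $\theta$. So the matrix $C$ of Lemma \ref{lC} satisfies $\int_0^\infty\E\|C\|_2^2\dd s=O(1/n)$, uniformly over the $n+d$ cavities. The same holds for the covariance $C_U$ of $\vect U$ given all observations. We can therefore choose $s=s_n\le n^{-1/2}$ such that $\E\|C_U\|_2^2\to0$, and $\E\|C\|_2^2\le n^{-1/4}$ for all but $o(n)$ cavities.

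\emph{Step 2: the fixed point.} Put $\widehat Q=\widehat U^\top\widehat U$ and $\widehat\Gamma=d^{-1}\sum_kb_k\widehat f_k\widehat f_k^\top b_k$. We have $U^\top U\to I$ and $d^{-1}\sum_kb_k(f_kf_k^\top-I)b_k\to0$ in $L^1$. Take posterior expectations and use Lemma \ref{lC}. The exceptional cavities contribute $o(1)$ in $L^1$, and we obtain
\begin{align*}
\widehat Q&=I-\frac1d\sum_i\Cov(u_i\mid\text{data})+o_P(1)=\phi(\widehat\Gamma)+o_P(1),\\
\widehat\Gamma&=\frac1d\sum_kb_k\bigl(I-\Cov(f_k\mid\text{data})\bigr)b_k+o_P(1)
=\frac1d\sum_kb_k\,\phi(b_k\widehat Qb_k)\,b_k+o_P(1).
\end{align*}
The last sum is $\Gamma(\widehat Q)+o_P(1)$, because $\Gamma$ is unchanged when $\beta_t$ is replaced by $\ell_t^{1/2}$. So $\widehat Q-\Phi(\widehat Q)\to0$ in probability. By compactness and Proposition \ref{pQ}(a), $\widehat Q\preceq Q+o_P(1)I$.

\emph{Step 3: the error.} Let $\check L$ be an estimator of $L_*=U\ell_*U^\top$. By projection onto a ball, we may assume that it is symmetric with $\|\check L\|_2\le\|\ell_*\|_2+1$. With $\Delta=U-\widehat U$,
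\[
\langle\check L,L_*-\widehat U\ell_*\widehat U^\top\rangle=2\langle\check L\widehat U\ell_*,\Delta\rangle+\langle\check L,\Delta\ell_*\Delta^\top\rangle .
\]
The first term has posterior second moment at most $4\|\check L\widehat U\ell_*\|_2^2\|C_U\|_2$. The second has posterior absolute mean at most $\|\check L\|_2\|\ell_*\|_2\|C_U\|_2$. Both terms are thus $o_P(1)$. Completing the square,
\[
\|\check L-L_*\|_2^2\ge\|L_*\|_2^2-\|\widehat U\ell_*\widehat U^\top\|_2^2-o_P(1)
=\|\ell_*\|_2^2-\|\ell_*^{1/2}\widehat Q\ell_*^{1/2}\|_2^2-o_P(1).
\]
By Step 2, this is at least $R(\ell_*)-o_P(1)$.

\emph{Step 4: general $\HH$.} Apply the above to $\pi_m\beta$, with map $\Phi_m$ and largest solution $Q_m$. For each $j$ we have $Q_m\preceq\Phi_m^j(I)$, and $\Phi_m^j(I)\to\Phi^j(I)$ as $m\to\infty$. Letting $j\to\infty$ shows that the lower limit of the resulting bounds is at least $R(\ell_*)$.

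Let $m$ grow slowly enough with $n$. Then, for some $\delta_n\to0$, the following event has probability at least $1-\delta_n$: the supremum in \eqref{gram} is at most $\delta_n$, and the error is at least $R(\ell_*)-\delta_n$. For some value of $U$, its conditional probability is also at least $1-\delta_n$. These values define the required deterministic model.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tI}]
We use a conditioned second moment, as in Perry, Wein, Bandeira and Moitra (2018). Put $\rho_0=\rho(\ell|_{\ker Q})$ and $\nu_0=\sup_t\tr\ell_t$.

First let $\Pi=0$, and replace $\beta$ by $\pi_m\beta$. The quadratic form $q(M)=\langle M,\cL M\rangle$ on $\R^{m\times m}$ then has eigenvalues $\rho_j\in[0,\rho_0]$, with sum at most $\nu_0^2$. Let $\mathbb P_1$ be the law of \eqref{bayes}, now with $U$ uniform among the $d\times m$ matrices with orthonormal columns. Let $\mathbb P_0$ be the law of pure noise. For $\varepsilon>0$, let $\Omega_\varepsilon$ be the event that
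\[
\frac1n\sum_k|b_kM^\top b_kf_k|^2\le q(M)+\varepsilon\|M\|_2^2\quad\text{for all }M .
\]
Its probability tends to one by the law of large numbers.

Let $Z$ be the density of $\mathbb P_1(\,\cdot\,\cap\Omega_\varepsilon)$ with respect to $\mathbb P_0$. Take an independent copy $(U',f')$ and put $M=U^\top U'$. Dropping the restriction on $f'$ and integrating it out,
\[
\E_0Z^2\le\E\Bigl[\mathbf 1_{\Omega_\varepsilon}\exp\sum_kf_k^\top b_kMb_kf_k'\Bigr]\le\E\exp\Bigl(\frac n2\bigl(q(M)+\varepsilon\|M\|_2^2\bigr)\Bigr).
\]
The matrix $M$ is distributed as a corner of a Haar orthogonal matrix. Its density on $\{\|M\|_\infty<1\}$ is $c_d\det(I-MM^\top)^{(d-2m-1)/2}$, with $c_d\sim(d/2\pi)^{m^2/2}$. Since $\det(I-MM^\top)\le\exp(-\|M\|_2^2)$, a Gaussian integral gives, for small $\varepsilon$,
\[
\limsup_n\E_0Z^2\le\prod_j\Bigl(1-\frac{\rho_j+\varepsilon}y\Bigr)^{-1/2}<K:=2\exp\Bigl(\frac{\nu_0^2}{2(y-\rho_0)}\Bigr).
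\]
The constant $K$ does not depend on $m$. By the Cauchy--Schwarz inequality, uniformly over randomized tests $\psi$,
\begin{equation}\label{contig}
\E_1\psi\le(K\,\E_0\psi)^{1/2}+o(1).
\end{equation}

For general $\Pi$, truncate $\Pi\beta$ and $(I-\Pi)\beta$ separately, and embed them in $\R^d$ by independent uniform frames. These frames are asymptotically orthogonal. Because $\Pi\ell_t(I-\Pi)=0$, the two parts contribute independent summands to the returns. Adding the same independent summand under both hypotheses preserves \eqref{contig}.

Now let $m$ grow slowly with $n$. Then \eqref{contig} still holds, and the two priors concentrate on models with limits $\Pi\beta$ and $\beta$. The hypothesis gives $\E_0\psi\to0$, since otherwise we could select a deterministic model with limit $\Pi\beta$ that violates it. Hence $\E_1\psi\to0$, and the rejection probability vanishes along some deterministic model with limit $\beta$.
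\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item A\"it-Sahalia, Y. and D. Xiu (2017). Using principal component analysis to estimate a high dimensional factor model with high-frequency data. \emph{J. Econometrics} 201.
\item Baharav, T. Z., P. B. Nicol, R. A. Irizarry and R. Ma (2025). Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.
\item Baik, J., G. Ben Arous and S. P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.
\item Bandeira, A. S., M. T. Boedihardjo and R. van Handel (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234.
\item Benaych-Georges, F. and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111.
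\item Christensen, K., M. S. Nielsen and M. Podolskij (2021). High-dimensional estimation of quadratic variation based on penalized realized variance. arXiv:2103.03237.
\item Defilippis, L., Y. Dandi, P. Mergny, F. Krzakala and B. Loureiro (2025). Optimal spectral transitions in high-dimensional multi-index models. arXiv:2502.02545.
\item Donoho, D., M. Gavish and I. Johnstone (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. \emph{Ann. Statist.} 46.
\item Du, H., H. Hu and S. Lepsveridze (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
\item El Alaoui, A. and A. Montanari (2022). An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68.
\item Hong, D., F. Yang, J. A. Fessler and L. Balzano (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. \emph{SIAM J. Math. Data Sci.} 5.
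\item Koike, Y. (2023). Spectral norm bounds for high-dimensional realized covariance matrices and application to weak factor models. arXiv:2310.06073.
\item Kong, W. and G. Valiant (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45.
\item Kong, X.-B. (2017). On the number of common factors with high-frequency data. \emph{Biometrika} 104.
\item Krzakala, F., P. Mergny and V. Piccolo (2026). Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.
\item Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. \emph{Ann. Statist.} 44.
\item Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121.
\item Lelarge, M. and L. Miolane (2019). Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields} 173.
\item Onatski, A., M. J. Moreira and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41.
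\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17.
\item Pelger, M. (2019). Large-dimensional factor modeling based on high-frequency observations. \emph{J. Econometrics} 208.
\item Perry, A., A. S. Wein, A. S. Bandeira and A. Moitra (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Ann. Statist.} 46.
\item Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. \emph{IEEE J. Sel. Areas Inform. Theory} 1.
\item Troiani, E., Y. Dandi, L. Defilippis, L. Zdeborov\'a, B. Loureiro and F. Krzakala (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.
\item Yang, X., S. Sen and Y. M. Lu (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
\end{list}
\end{document}
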